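\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\textbf{Fisher Widths: The Primal--Inverse Inequality
without Gaussian Comparison}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof of Ky's inequality
\[
    w_G(T)\,w_{G^{-1}}(T)\ge w(T)^2
\]
for the Fisher, inverse-Fisher and Gaussian widths of a compact set $T$.
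Evaluating both deformed suprema at the point that attains the Euclidean
one reduces the statement to the Cauchy--Schwarz inequality for a finite
sum. One reflection shows that the weights in this sum are nonnegative.
The Sudakov--Fernique theorem, on which the original proof rests, is not
needed.

The same weights determine all cases of equality. They also give
log-convexity of the width between any two metrics, which improves the
constant in Ky's bound for noncommuting metrics from $1/2$ to the optimal
value $1$.
\end{abstract}

\section{Introduction}

\subsection{From three suprema to one maximizer}

A positive-definite matrix $G$, such as the Fisher information of a model
at a reference parameter, deforms a set $T\subset\R^d$ in two opposite
ways, into $G^{1/2}T$ and $G^{-1/2}T$. Ky \cite{ky-a,ky-b} introduced the
Gaussian widths of these images,
\[
    w_G(T)=w(G^{1/2}T),
    \qquad
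    w_{G^{-1}}(T)=w(G^{-1/2}T),
\]
as complexity measures for local learning and for anisotropic recovery.
The theorem that joins the two subjects \cite[Theorem~5.3]{ky-b} says that
their product is at least $w(T)^2$. We regard it as the main theorem of
\cite{ky-b}, and our purpose is to simplify its proof.

The inequality involves three suprema, but two of them need only be
bounded from below, and for that any point of $T$ will do. We use the
point at which the third is attained. In an eigenbasis of $G$, with
eigenvalues $\gamma_i$, this produces numbers $m_i\ge0$ such that
\[
    w(T)=\sum_i m_i,
    \qquad
    w_G(T)\ge\sum_i m_i\sqrt{\gamma_i},
    \qquad
    w_{G^{-1}}(T)\ge\sum_i \frac{m_i}{\sqrt{\gamma_i}}.
\]
Cauchy--Schwarz then finishes the proof.

\subsection{Related work}

\noindent\textbf{Fisher widths and Gaussian comparison.}
The only earlier proof known to us is the one in \cite{ky-b}, which passes
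through log-convexity for commuting metrics. Specialized to
$(G,G^{-1})$, it forms the matrices
$L_r=\frac12(rG^{1/2}+r^{-1}G^{-1/2})$, checks that $L_r^2\succeq I_d$,
deduces $w(T)\le w(L_rT)$ from the Sudakov--Fernique theorem, splits
$w(L_rT)$ by subadditivity, and optimizes over $r$. One could substitute
the contraction principle for Sudakov--Fernique, but the other steps would
remain. The argument below has no auxiliary matrix, comparison theorem or
free parameter.

\medskip
\noindent\textbf{Mean width and unconditional norms.}
Our ingredients have classical precedents. The maximizer is the gradient
of the support function of $T$, and linearizing the mean width of a linear
image by means of this gradient is the device behind the characterization
of the minimal mean width position by Giannopoulos and Milman \cite{gm}.
The reflection step is the familiar reason why, for an unconditional norm,
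a norming functional of a positive vector is nonnegative. Indeed, since
$a\mapsto w(\diag(a)T)$ is an unconditional seminorm, the inequality can
be recognized as a case of H\"older's inequality for lattice norms
\cite[Section~1.d]{lt}. None of these results is invoked in the proofs.

\medskip
\noindent\textbf{Stability and descent cones.}
The two appendices concern the learning and recovery theorems of
\cite{ky-b}. The first uses the replace-one identity from the theory of
algorithmic stability \cite{be}. The second expands a squared distance
around the best deterministic scale, as Amelunxen, Lotz, McCoy and Tropp
do in proving their error estimate \cite[Theorem~4.3]{almt}; we keep the
quadratic term of the expansion. Other estimates of this error appear in
\cite{fm,daei}.

\subsection{Main contributions}

\begin{enumerate}

\item \textbf{An elementary proof of the product inequality.}
Lemma~\ref{lem:weights} and Theorem~\ref{thm:main} contain the whole
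argument, for every nonempty compact $T$ and every $G\succ0$.

\item \textbf{Equality cases and noncommuting metrics.}
The same lemma shows that equality holds exactly when $T$ lies in a
translate of an eigenspace of $G$. It also removes the commutativity
assumption from \cite[Theorem~5.1]{ky-b} and the factor $1/2$ from
\cite[Theorem~5.9]{ky-b}.

\item \textbf{The learning and recovery estimates.}
Independently of the above, Appendix~\ref{app:learning} proves the local
lower bound \cite[Theorem~3.4]{ky-b} without chaining, and
Appendix~\ref{app:recovery} proves the two-sided estimate
\cite[Theorem~4.6]{ky-b} directly, with an additive error of at most $3$.

\end{enumerate}

\section{Widths of Linear Images}

Throughout, $g\sim N(0,I_d)$, and $D_a:=\diag(a_1,\dots,a_d)$ for
$a\in\R^d$.

\begin{definition}[Gaussian and Fisher widths]
For a nonempty compact $T\subset\R^d$ and $G\succ0$, put
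\[
    w(T):=\E\max_{v\in T}\langle g,v\rangle,
    \qquad
    w_G(T):=w(G^{1/2}T).
\]
\end{definition}

The width is finite, and since $\E g=0$ it is nonnegative and unchanged by
translations of $T$. The law of $g$ is orthogonally invariant, so
$w(QT)=w(T)$ for every orthogonal matrix $Q$. In particular, for a square
matrix $B$,
\begin{equation}\label{eq:factor}
    w_G(T)=w(BT)\qquad\text{whenever }B^\top B=G,
\end{equation}
because $BG^{-1/2}$ is then orthogonal.

\section{The Primal--Inverse Inequality}

\subsection{Coordinate weights and the product inequality}

\begin{lemma}[Coordinate weights]\label{lem:weights}
For every nonempty compact $T\subset\R^d$ there are $m_1,\dots,m_d\ge0$
with $\sum_i m_i=w(T)$ and
\begin{equation}\label{eq:linear}
    w(D_aT)\ge\sum_i a_im_i
    \qquad\text{for all }a\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $v=v(g)$ be a measurable maximizer of $\langle g,\cdot\rangle$ over
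$T$, and put $m_i:=\E[g_iv_i]$. Then $\sum_im_i=w(T)$, and since
$D_av\in D_aT$,
\[
    w(D_aT)\ge\E\langle g,D_av\rangle=\sum_ia_im_i.
\]
Now take $a_i=-1$ and $a_j=1$ for $j\ne i$. Then $D_a$ is orthogonal, so
the inequality reads $w(T)\ge w(T)-2m_i$. Hence $m_i\ge0$.
\end{proof}

\begin{theorem}[Ky's product inequality]\label{thm:main}
For every nonempty compact $T\subset\R^d$ and every $G\succ0$,
\begin{equation}\label{eq:main}
    w_G(T)\,w_{G^{-1}}(T)\ge w(T)^2.
\end{equation}
\end{theorem}

\begin{proof}
An orthogonal change of coordinates preserves all three widths, so we may
assume that $G^{1/2}=D_a$ with every $a_i>0$. By
Lemma~\ref{lem:weights} and Cauchy--Schwarz,
\[
    w_G(T)\,w_{G^{-1}}(T)
    \ge\Bigl(\sum_i a_im_i\Bigr)\Bigl(\sum_i\frac{m_i}{a_i}\Bigr)
    \ge\Bigl(\sum_im_i\Bigr)^2
    =w(T)^2.
    \qedhere
\]
\end{proof}

The case $G=I_d$ shows that the constant is optimal. The linear form
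stated in \cite{ky-b}, namely
$s\,w_G(T)+s^{-1}w_{G^{-1}}(T)\ge2w(T)$ for all $s>0$, follows from
$sx+s^{-1}y\ge2\sqrt{xy}$.

\begin{remark}[Measurability]
The existence of a measurable maximizer is standard, and it can also be
bypassed. If $T$ is finite, take the first maximizer in a fixed list. In
general, apply the finite case to $(1/k)$-nets $T_k\subset T$. Since
$w(T_k)\to w(T)$ and $w(D_aT)\ge w(D_aT_k)$, any limit point of the
bounded sequence of weight vectors satisfies the lemma for $T$.
\end{remark}

\begin{remark}[Scope]
Lemma~\ref{lem:weights} uses only that $g$ is integrable and that its law
is invariant under sign changes of the coordinates. For diagonal $G$ the
proof therefore applies to every such random vector, for example to
Rademacher widths.
\end{remark}

\subsection{Cases of equality}

\begin{proposition}[Equality]
Equality holds in \eqref{eq:main} if and only if $T$ lies in a translate
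of an eigenspace of $G$.
\end{proposition}

\begin{proof}
If $T$ lies in a translate of the $\lambda$-eigenspace, translation
invariance gives $w_{G^{\pm1}}(T)=\lambda^{\pm1/2}w(T)$, and equality
holds.

Conversely, keep the notation of the proof of Theorem~\ref{thm:main}.
Equality in Cauchy--Schwarz forces $a_i$ to take a single value on
$\{i:m_i>0\}$. It remains to show that the $i$th coordinate is constant on
$T$ when $m_i=0$. Let $h(x):=\max_{v\in T}\langle x,v\rangle$, let $R$ be
the matrix that reverses the $i$th coordinate, and let $P:=(I_d+R)/2$. The
function
\[
    \varphi(x):=h(x)+h(Rx)-2h(Px)
\]
is continuous, and nonnegative because $h$ is convex. By
\eqref{eq:linear},
\[
    \E\varphi(g)=2w(T)-2w(PT)\le2m_i=0.
\]
Thus $\varphi$ vanishes identically, and
$\max_{v\in T}v_i-\min_{v\in T}v_i=\varphi(e_i)=0$.
\end{proof}

\subsection{Arbitrary pairs of metrics}

The affine-invariant geodesic between $G_0,G_1\succ0$ is
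\[
    G_t:=G_0^{1/2}\bigl(G_0^{-1/2}G_1G_0^{-1/2}\bigr)^tG_0^{1/2},
    \qquad 0\le t\le1.
\]
Its midpoint is the geometric mean $G_0\#G_1$, and $G_t=G_0^{1-t}G_1^t$
when the endpoints commute.

\begin{theorem}[Log-convexity without commutativity]
Let $T\subset\R^d$ be nonempty and compact. For all $G_0,G_1\succ0$ and
$t\in[0,1]$,
\[
    w_{G_t}(T)\le w_{G_0}(T)^{1-t}\,w_{G_1}(T)^t.
\]
In particular, $w_{G_0}(T)\,w_{G_1}(T)\ge w_{G_0\#G_1}(T)^2$.
\end{theorem}

\begin{proof}
We may assume $0<t<1$. Write $G_0^{-1/2}G_1G_0^{-1/2}=Q^\top D_a^2Q$ with
$Q$ orthogonal and every $a_i>0$, and put $K:=D_a^tQG_0^{1/2}T$. By
\eqref{eq:factor} with $B=D_a^sQG_0^{1/2}$, we have
$w_{G_s}(T)=w(D_a^{s-t}K)$ for $0\le s\le1$. Let $m_i$ be the weights of
$K$. Then \eqref{eq:linear} and H\"older's inequality give
\[
    w_{G_0}(T)^{1-t}w_{G_1}(T)^t
    \ge\Bigl(\sum_im_ia_i^{-t}\Bigr)^{1-t}
       \Bigl(\sum_im_ia_i^{1-t}\Bigr)^{t}
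    \ge\sum_im_i=w_{G_t}(T).
    \qedhere
\]
\end{proof}

\appendix

\section{The local lower bound without chaining}
\label{app:learning}

The learning theorem of \cite{ky-b} is also a lower bound for a supremum,
and again one test point suffices.

Let $Z,Z_1,\dots,Z_n$ be independent with law $P$, and let $P_n$ be the
empirical measure of $Z_1,\dots,Z_n$. Write $\|h\|_G:=\|G^{1/2}h\|_2$ and
$H_r:=\{h:\|h\|_G\le r\}$, so that $w_G(H_r)\le r\sqrt d$. We assume that
the loss $\ell_\theta(z)$ is Fisher-regular in the sense of
\cite[Definition~3.1]{ky-b}. This means that it is twice differentiable in
$\theta$ on $\theta_0+H_\rho$ and that, with
$\zeta:=G^{-1/2}\nabla\ell_{\theta_0}(Z)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E\zeta=0$ and $\E\zeta\zeta^\top=I_d$;
\item almost surely $|h^\top\nabla^2\ell_\theta(Z)h|\le M(Z)\|h\|_G^2$ for
all $h\in\R^d$ and $\theta\in\theta_0+H_\rho$, where
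$\E M(Z)^2\le\sigma_H^2$;
\item $\E\|\zeta\|_2^4\le\kappa^4d^2$.
\end{enumerate}
Conditions (i) and (iii) force $\kappa^2\ge1$.

\begin{theorem}[Local lower bound]\label{thm:learning}
For all $n\ge1$ and $0<r\le\rho$,
\[
    \E\sup_{h\in H_r}
    \bigl|(P_n-P)(\ell_{\theta_0+h}-\ell_{\theta_0})\bigr|
    \ge\frac r{\sqrt n}
    \biggl(\frac{\sqrt d}{\sqrt6\,\kappa^2}-\sqrt2\,\sigma_Hr\biggr).
\]
If $\sigma_Hr\le\sqrt d/(10\kappa^2)$, the right-hand side is at least
$w_G(H_r)/(4\kappa^2\sqrt n)$.
\end{theorem}

\begin{proof}
After an affine change of parameter, $G=I_d$ and $\theta_0=0$. Write
$\ell_h-\ell_0=\langle\zeta,h\rangle+R_h$. By (ii), the gradient
$\nabla\ell_h-\nabla\ell_0$ of $h\mapsto R_h(Z)$ has norm at most $rM(Z)$
on $H_r$, so this map is $rM(Z)$-Lipschitz there. Put
\[
    Y:=\frac1{\sqrt{nd}}\sum_{i=1}^n\zeta_i,
    \qquad X:=\|Y\|_2,
    \qquad \hat h:=\frac{rY}{\max(1,X)}\in H_r,
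\]
where $\zeta_i:=\nabla\ell_0(Z_i)$. Evaluating at $h=\hat h$ shows that
the expected supremum is at least
\begin{equation}\label{eq:test}
    r\sqrt{\frac dn}\;\E\frac{X^2}{\max(1,X)}
    -\bigl|\E(P_n-P)R_{\hat h}\bigr|.
\end{equation}

Expanding the sums gives $\E X^2=1$ and
\[
    \E X^4=\frac{\E\|\zeta\|_2^4}{nd^2}
    +\Bigl(1-\frac1n\Bigr)\Bigl(1+\frac2d\Bigr)\le3\kappa^4.
\]
Two applications of Cauchy--Schwarz then yield
\[
    \E\frac{X^2}{\max(1,X)}
    \ge\frac{(\E X^2)^2}{\E[X^2\max(1,X)]}
    \ge\frac1{\sqrt{\E X^4\;\E(1+X^2)}}
    \ge\frac1{\sqrt6\,\kappa^2}.
\]

For the second term of \eqref{eq:test}, define $\hat h'$ like $\hat h$,
with $Z_1$ replaced by an independent copy whose gradient is $\zeta_1'$.
Since $\hat h$ is symmetric in the sample,
$\E P_nR_{\hat h}=\E R_{\hat h}(Z_1)$. Since $\hat h'$ has the law of
$\hat h$ and is independent of $Z_1$,
$\E PR_{\hat h}=\E R_{\hat h'}(Z_1)$. Projection onto the unit ball is
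$1$-Lipschitz, so
$\|\hat h-\hat h'\|_2\le r\|\zeta_1-\zeta_1'\|_2/\sqrt{nd}$. As
$\E\|\zeta_1-\zeta_1'\|_2^2=2d$, we obtain
\[
    \bigl|\E(P_n-P)R_{\hat h}\bigr|
    \le\frac{r^2}{\sqrt{nd}}\,
    \E\bigl[M(Z_1)\|\zeta_1-\zeta_1'\|_2\bigr]
    \le\frac{\sqrt2\,\sigma_Hr^2}{\sqrt n}.
\]
This proves the first claim. The second follows from
$1/\sqrt6-\sqrt2/10>1/4$.
\end{proof}

\begin{remark}[Comparison of constants]
Theorem~3.4 of \cite{ky-b} gives the lower bound
$c_\kappa w_G(H_r)/(2\sqrt n)$ when $C\sigma_Hr\le c_\kappa/2$. Here
$c_\kappa=1/(16\sqrt2\kappa^4)$, and $C$ is a universal constant such that
$\E\sup_{h\in H_r}|(P_n-P)R_h|\le C\sigma_Hr\,w_G(H_r)/\sqrt n$. The
example $d=n=1$, $\theta_0=0$, $\ell_\theta(Z)=Z(\theta+\theta^2/2)$, with
$Z$ a uniform random sign, shows that $C\ge1/2$. The hypothesis there thus
implies $\sigma_Hr\le c_\kappa\le1/(10\kappa^2)$, so
Theorem~\ref{thm:learning} contains that result and extends its range of
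radii by a factor of at least $\sqrt d$.
\end{remark}

\section{The recovery estimate by completing a square}
\label{app:recovery}

Let $G=\diag(\gamma_1,\dots,\gamma_d)\succ0$, and let $x^\star\ne0$ have
support $S$ and signs $s_i$. Put $b_i:=\sqrt{\gamma_i}$ and
$\Gamma:=\sum_{i\in S}\gamma_i$. The image under $G^{-1/2}$ of the
$\ell_1$ descent cone at $x^\star$ is
\[
    K:=\Bigl\{x:\sum_{i\in S}s_ib_ix_i
    +\sum_{j\notin S}b_j|x_j|\le0\Bigr\}.
\]
Its polar $K^\circ$ is the union over $\tau\ge0$ of the boxes given by
$z_i=\tau s_ib_i$ for $i\in S$ and $|z_j|\le\tau b_j$ for $j\notin S$. The
squared distance from $g$ to such a box is
\[
    J(\tau):=\sum_{i\in S}(s_ig_i-\tau b_i)^2
    +\sum_{j\notin S}(|g_j|-\tau b_j)_+^2.
\]
The statistical dimension
$\delta(K):=\E\operatorname{dist}^2(g,K^\circ)$ and the upper functional
of \cite{ky-b} are therefore
\[
    \delta(K)=\E\min_{\tau\ge0}J(\tau),
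    \qquad
    U_G(S)=\min_{\tau\ge0}\E J(\tau).
\]

\begin{theorem}[Bounded additive error]
With this notation,
\[
    U_G(S)-\min\Bigl\{3,\frac{\Tr G}{\Gamma}\Bigr\}
    \le\delta(K)\le U_G(S).
\]
\end{theorem}

\begin{proof}
The upper bound is clear. The function $\E J$ is differentiable, has
nonpositive derivative at $0$ and tends to infinity, so its derivative
vanishes at a minimizer $\tau_*\ge0$. Put
$\xi_j:=(|g_j|-\tau_*b_j)_+$ and
\[
    V:=-\tfrac12J'(\tau_*)
    =\sum_{i\in S}b_is_ig_i+\sum_{j\notin S}b_j\xi_j-\tau_*\Gamma.
\]
Then $\E V=0$, that is,
\begin{equation}\label{eq:stationary}
    \sum_{j\notin S}b_j\E\xi_j=\tau_*\Gamma.
\end{equation}
Since $J(\tau)-\Gamma\tau^2$ is convex,
\[
    J(\tau)\ge J(\tau_*)-2V(\tau-\tau_*)+\Gamma(\tau-\tau_*)^2
    \ge J(\tau_*)-V^2/\Gamma.
\]
Minimizing over $\tau$, taking expectations and using independence gives
\[
    U_G(S)-\delta(K)\le\frac{\operatorname{Var}V}{\Gamma}
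    \le\frac{\Gamma+A}{\Gamma},
    \qquad
    A:=\sum_{j\notin S}\gamma_j\E\xi_j^2.
\]
We have $\Gamma+A\le\Tr G$ because $\xi_j\le|g_j|$.

It remains to show that $A\le2\Gamma$. This is trivial if $S$ contains
every index. Otherwise $\tau_*>0$ by \eqref{eq:stationary}. For $t\ge0$,
integration by parts gives
\[
    t\,\E(|g_1|-t)_+^2\le\E\bigl[|g_1|(|g_1|-t)_+^2\bigr]
    =2\,\E(|g_1|-t)_+.
\]
Take $t=\tau_*b_j$, multiply by $b_j$ and sum over $j\notin S$. By
\eqref{eq:stationary}, the result is $\tau_*A\le2\tau_*\Gamma$.
\end{proof}

\begin{remark}[Consequences]
Since $\min\{3,x\}\le\sqrt{3x}\le2\sqrt x$, the theorem contains
\cite[Theorem~4.6]{ky-b}, whose error term is $2\sqrt{\Tr G/\Gamma}$.
Moreover, $K$ contains a ray, so $\delta(K)\ge1/2$ and hence
$\delta(K)\ge U_G(S)/7$. This is the comparison proposed in
\cite[Conjecture~4.8]{ky-b}; with a smaller constant it is already
implicit in \cite[Proposition~1]{fm}.
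\end{remark}

\end{document}
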